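# A Stein Effect for a Single Contrast in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a batched bandit experiment, the usual estimate of a linear combination of arm means replaces each mean by its sample average. We ask whether this estimate is admissible under squared error in the Gaussian model of Chen and Andrews (2023). With a fixed allocation it always is. Under Thompson sampling with a probability floor, we show that it is admissible if and only if the combination involves at most three arms. With four or more, we construct an estimator whose mean squared error is strictly smaller at every value of the arm means. For contrasts in two-batch experiments, no floor is needed. For the effect of the best-performing treatment relative to a control, the usual estimate is admissible if and only if there are at most two treatments.

## 1 Introduction

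Suppose that an experimenter allocates units to $K$ arms over $T$ batches, choosing each batch's assignment probabilities from the outcomes so far. The arms have unknown means $\mu=(\mu_1,\dots,\mu_K)'$, and the object of interest is one number, $\eta'\mu$. It might be a treatment effect, or an interaction in a factorial design. The obvious estimate is $\hat\tau=\eta'W_T$, where $W_T$ is the vector of arm averages over the whole experiment.

Adaptive allocation biases these averages (Nie et al., 2018; Shin et al., 2019) and invalidates the usual normal approximation. Zhang et al. (2020) and Hadad et al. (2021) respond by reweighting the data. Chen and Andrews (2023) condition on the design and derive optimal conditional procedures. They also observe that the estimator implicit in Zhang et al. can be improved by Rao–Blackwellization. No such objection applies to $\hat\tau$, which is the maximum likelihood estimator and the posterior mean under a flat prior. This paper asks whether $\hat\tau$ itself can be improved at every $\mu$.

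When the allocation is fixed in advance it cannot, however many arms there are (Cohen, 1965). Stein's (1956) phenomenon concerns a loss summed over several parameters. Work on shrinkage in online and adaptive experiments likewise aggregates loss over arms or experiments (Dimmery et al., 2019; Rosenman and Hunter, 2026; Adusumilli et al., 2026).

Our main result is that Thompson sampling produces a Stein effect for a single prespecified parameter, and that the threshold is four arms. With any positive floor on the assignment probabilities, $\hat\tau$ is inadmissible exactly when $\eta$ has at least four nonzero entries. This holds for every $T\ge2$ and all batch sizes and variances. For example, the usual estimate of a main effect in a $2\times2$ factorial is inadmissible. So is the usual comparison of the average of three treatments with a control, while the same comparison for two treatments is admissible.

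The closest earlier result is the ancillarity paradox of Brown (1990). He shows that the least-squares intercept, though admissible for each fixed design, is inadmissible when two or more regressors are drawn from a known centered normal distribution. Random precision drives our result too, but in Brown's setting the law of the design is free of the parameter. Under a bandit algorithm it is not, and the design is nearly deterministic unless the best arms are nearly tied. Three unknown means suffice in Brown's problem, and they do not suffice here. To our knowledge, admissibility for a scalar target has not previously been characterized under a bandit algorithm.

The dominating estimator uses the feature of the experiment on which Chen and Andrews build: the design and target are settled before the last batch is seen. We fix a vector of sample sizes and modify $\hat\tau$ only if the experiment passes through that vector during its last batch. This gives an exact Stein identity despite the adaptivity.

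Section 2 sets up the problem and gives a sufficient condition for admissibility. Section 3 states the results for Thompson sampling. Section 4 develops the general criteria behind them, including the dominating estimator. Section 5 concludes, and the appendix contains the proofs.

## 2 Problem setup

Fix $K\ge2$, $T\ge2$, batch sizes $n_t>0$, and known variances $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2)$. The diagonal matrix $\Pi_t$ holds the assignment probabilities for batch $t$. They are positive and depend only on the earlier batch means $X_{1:t-1}$, with $\Pi_1$ fixed. The batch means satisfy

$$
X_t\mid X_{1:t-1}\sim N(\mu,P_t^{-1}),\qquad P_t=n_t\Sigma^{-1}\Pi_t .
$$

This is the model of Chen and Andrews (2023) with a fixed horizon. It arises as the limit experiment for large batches (Hirano and Porter, 2023). All our results are exact statements within it.

The cumulative precisions and arm averages are

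$$
J_t=\sum_{s\le t}P_s,\qquad W_t=J_t^{-1}\sum_{s\le t}P_sX_s .
$$

We write $J_{tk}$ for the $k$th diagonal entry of $J_t$, and read inequalities between diagonal matrices along the diagonal. Following Chen and Andrews, a function of the data is *location-invariant* if it is unchanged when one constant is added to every $X_{tk}$.

**Example 1 (Thompson sampling).** Let $Q_k(\nu,\Omega)$ be the probability that coordinate $k$ of a $N(\nu,\Omega)$ vector is the largest. For $0\le\varepsilon<1/K$, define

$$
F_k(q)=\varepsilon+(1-K\varepsilon)\frac{(q_k-\varepsilon)_+}{\sum_l(q_l-\varepsilon)_+}.
$$

Thompson sampling with floor $\varepsilon$ sets $\Pi_{t+1,k}=F_k(Q(W_t,J_t^{-1}))$. This way of imposing a floor is the one used by Hadad et al. (2021). The case $\varepsilon=0$ is ordinary Thompson sampling.

### 2.1 Estimation problem

The target is $\tau=\eta'\mu$, where $\eta$ is a bounded function of $X_{1:T-1}$. A fixed $\eta$ is a *contrast* if its entries sum to zero. An estimator $\delta$ has risk $R(\mu,\delta)=\mathbb E_\mu(\delta-\tau)^2$. It is *admissible* if no estimator has weakly smaller risk at every $\mu\in\mathbb R^K$ and strictly smaller risk at some $\mu$. It is *strictly dominated* if some estimator has strictly smaller risk at every $\mu$.

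The analysis of $\hat\tau=\eta'W_T$ turns on the bounded random vector

$$
v=J_T^{-1}\eta .
$$

Under a flat prior, $v$ is the posterior covariance of $\mu$ with $\tau$. For a Lipschitz function $f$, define the energy

$$
\mathcal D(f)=\int_{\mathbb R^K}\mathbb E_\mu\big[(v'\nabla f(\mu))^2\big]\,d\mu .
$$

**Lemma 1.** *Suppose there are compactly supported Lipschitz functions $f_m$, equal to one on a common nonempty open set, with $\mathcal D(f_m)\to0$. Then $\hat\tau$ is admissible. In particular, $\hat\tau$ is admissible under every assignment rule if $\eta$ vanishes outside two fixed arms.*

This adapts the method of Blyth (1951) and Brown and Hwang (1982). Its link with recurrence of a diffusion goes back to Brown (1971).

## 3 Admissibility under Thompson sampling

**Theorem 1.** *Consider Example 1 with a fixed $\eta$.*

*(a) If $\eta$ has at most three nonzero entries, then $\hat\tau$ is admissible for every $\varepsilon\in[0,1/K)$.*

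*(b) If $\eta$ has at least four nonzero entries and $\varepsilon>0$, then $\hat\tau$ is strictly dominated. If also $\eta$ is a contrast and $K\ge5$, the dominating estimator can be chosen location-invariant.*

The last statement shows that the improvement need not rely on a preferred origin for the outcomes.

**Remark 1 (Why four arms).** The following picture motivates the proof. Think of a diffusion on the parameter space that moves at $\mu$ in the directions that $v$ is likely to take. Lemma 1 says that recurrence implies admissibility. When one arm is clearly best, $v$ is nearly constant and the diffusion moves along a line. Further directions open only near the walls where the best arms tie. With three arms these walls are two-dimensional, and the diffusion is recurrent.

With four arms, a tie between two leaders allows motion in two directions along the wall. A third direction opens where a third arm joins the tie. The resulting family of sheets resembles the product of a line and a comb. A random walk on a comb has return probability of order $n^{-3/4}$ (Weiss and Havlin, 1986). On the product the order is $n^{-5/4}$, so the walk is transient.

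### 3.1 Sampling without a floor

The floor is convenient, but it does not cause the effect. A pilot followed by one batch of ordinary Thompson sampling is enough.

**Proposition 1.** *Consider Example 1 with $T=2$ and $\varepsilon=0$. Let $\eta$ be fixed, and suppose that $\eta$ is a contrast or that $J_1$ is a multiple of the identity. If $\eta$ has at least four nonzero entries, then $\hat\tau$ is strictly dominated.*

### 3.2 An adaptive target

A difference between two prespecified arms is always admissibly estimated, by Lemma 1. This can fail when one of the arms is selected from the data. Regard arm $K$ as a control, let $\hat k=\arg\max_{k<K}W_{T-1,k}$, and let $e_k$ denote the $k$th coordinate vector.

**Theorem 2.** *Consider Example 1 with $\varepsilon>0$ and $\eta=e_{\hat k}-e_K$. Then $\hat\tau$ is admissible if $K\le3$ and strictly dominated if $K\ge4$.*

## 4 General criteria

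### 4.1 A dominating estimator

Let the assignment rule be arbitrary. Fix a positive diagonal matrix $\bar J$ and consider the event

$$
E=\{J_{T-1}\le\bar J\le J_T\}.
$$

On $E$, we can simulate the averages $Z$ that would have been recorded when each arm reached precision $\bar J_k$. With $r_k=\bar J_k-J_{T-1,k}$ and independent standard normals $\xi_k$, set

$$
\bar J_kZ_k=J_{T-1,k}W_{T-1,k}+r_kX_{Tk}+\sqrt{r_k(1-r_k/P_{Tk})}\;\xi_k . \tag{1}
$$

**Lemma 2.** *On an enlarged probability space, $Z$ can be defined off $E$ so that $Z\sim N(\mu,\bar J^{-1})$ and*

$$
a(z)=\mathbb E_\mu[\,1_E\,vv'\mid Z=z\,]
$$

*does not depend on $\mu$. Let $H$ be a bounded measurable vector field such that $H(z)$ lies in the range of $a(z)$ and $H'a^+H$ is bounded, where $a^+$ is the pseudoinverse. Define*

$$
\delta_H=\hat\tau-1_E\,v'a(Z)^+H(Z).
$$

*Then, with $\phi_\mu$ the $N(\mu,\bar J^{-1})$ density,*

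$$
R(\mu,\delta_H)-R(\mu,\hat\tau)=\int\big(H'a^+H\,\phi_\mu+2H'\nabla\phi_\mu\big)\,dz. \tag{2}
$$

Equation (2) is an analogue of the risk identity of Stein (1981). The matrix $a$ is determined by the design, so $\delta_H$ is a feasible estimator. Averaging over $\xi$ removes the randomization and cannot raise the risk.

Write $\operatorname{cone}(\cdot)$ for the set of nonnegative combinations and $\succeq$ for the positive semidefinite order.

**Theorem 3.** *Suppose there are a nonempty open set $U$, linearly independent vectors $b_1,b_2,b_3$, and $c>0$ such that*

$$
\begin{aligned}
a(z)&\succeq c\,(b_1b_1'+b_2b_2') &&\text{on } U+\operatorname{cone}(b_1,b_2,b_3),\\
a(z)&\succeq c\,(b_1b_1'+b_2b_2'+b_3b_3') &&\text{on } U+\operatorname{cone}(b_1,b_3).
\end{aligned}\tag{3}
$$

*Then $\hat\tau$ is strictly dominated by some $\delta_H$. If $\Pi_{1:T}$ and $\eta$ are location-invariant and $1_K\notin\operatorname{span}(b_1,b_2,b_3)$, then $\delta_H-\hat\tau$ can be chosen location-invariant.*

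The field $H$ is explicit. Choose $z^\circ\in U$, complete the $b_i$ to a basis, and write

$$
z=z^\circ+xb_1+yb_2+wb_3+\sum_{j\ge4}y_jb_j .
$$

Shorten $b_2$ and $b_4,\dots,b_K$ so that $z\in U$ whenever $x=w=0$ and $|y|,|y_j|\le1$. This preserves (3). On the region $\mathcal R=\{x>1,\ 0<y<x,\ w>0\}$, put $\theta=w/\sqrt x$ and

$$
\Phi_1=\frac{e^{-\theta}}{x^{3/2}},\qquad
\Phi_2=\frac{\Phi_1}{2}\Big[(3-\theta)\frac yx+(\theta-1)\min(y,1)\Big],\qquad
\Phi_3=\frac{\theta e^{-\theta}}{2x}1\{y<1\}.
$$

We take

$$
H(z)=\frac c{72}(\sqrt x+w)\sum_{i=1}^3\Phi_ib_i \tag{4}
$$

when $(x,y,w)\in\mathcal R$ and all $|y_j|\le1$, and $H(z)=0$ otherwise. The field $\Phi$ is a flow to infinity with finite energy, the certificate of transience introduced by Lyons (1983).

**Remark 2 (Three arms under other rules).** Theorem 1(a) depends on the algorithm. Let $\eta$ have support $\{1,2,3\}$ and let $T=2$. Give the second batch probability $\varepsilon\in(0,1/K)$ on every arm except arm $1+(\lfloor X_{11}-X_{12}\rfloor\bmod 3)$. This rule is location-invariant.

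Take $\bar J=J_1+n_2\varepsilon\Sigma^{-1}$, so that $E$ always holds, and let $u=\bar J^{-1}\eta$. Then $v$ takes the three values $u-\theta_ku_ke_k$, with $\theta_k\in(0,1)$. They are linearly independent because $\sum_k1/\theta_k\ne1$. Given $Z=z$, the difference $X_{11}-X_{12}$ is normal with a fixed positive variance, so each value has probability bounded below. Thus (3) holds with $b_i=e_i$, and $\hat\tau$ is strictly dominated. The two-arm statement in Lemma 1 is therefore sharp.

### 4.2 Admissibility on polyhedral cones

Let $C_1,\dots,C_m$, with $m\ge2$, be closed convex polyhedral cones that cover $\mathbb R^3$ and have nonempty, disjoint interiors. Write $C_i=\{x:l(x)\ge0\text{ for all }l\in\Lambda_i\}$, with one unit linear functional for each facet. Attach a nonzero vector $w_i$ to $C_i$, and call a facet an *exit facet* if $l(w_i)<0$. Let $d(x)$ be the distance from $x$ to $\bigcup_i\partial C_i$.

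**Lemma 3.** *Suppose that, for each $i\ge2$, the set $C_i\cap(C_1\cup\dots\cup C_{i-1})$ lies in the union of the exit facets of $C_i$. Then for every $c_0>0$ there are compactly supported Lipschitz functions $f_R$, equal to one on the unit ball, such that as $R\to\infty$,*

$$
\sum_i\int_{C_i}(w_i'\nabla f_R)^2\,dx+\int e^{-c_0d(x)^2}|\nabla f_R|^2\,dx\longrightarrow0 . \tag{5}
$$

Under Thompson sampling, the cones record which arm is best, and $w_i$ is the limiting value of $v$ deep inside $C_i$. The ordering condition then lets us construct test functions that are nearly constant along each $w_i$.

## 5 Conclusion

Under Thompson sampling with a floor, the sample-mean estimate of a fixed linear combination is admissible exactly when it involves at most three arms. For larger supports, the randomness of the allocation near ties permits an improvement at every value of the means.

The estimator built from (4) is designed to prove this, and its gain may be very small. We have not determined the largest attainable gain. Nor have we settled the case of four or more arms without a floor, beyond Proposition 1.

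## Appendix A: Proofs for results in the main text

Except in the proof of Theorem 3, $c$ and $C$ denote positive constants that may change from line to line.

We use the continuous version of the reward-stack representation (Lattimore and Szepesvári, 2020, Chapter 4). Let $B_k$ be independent Brownian motions with drifts $\mu_k$ and unit variance. With $J_0=0$, set

$$
X_{tk}=\big[B_k(J_{tk})-B_k(J_{t-1,k})\big]/P_{tk}.
$$

Given the paths up to $J_{t-1}$, the next precision $J_t$ is determined. By induction, the remaining increments are independent Brownian motions with the same drifts. So this construction gives the model of Section 2, with $W_{tk}=B_k(J_{tk})/J_{tk}$. The $J_{tk}$ lie in a fixed compact subset of $(0,\infty)$, and the reflection principle gives

$$
\sup_\mu\mathbb P_\mu\Big(\max_{t,k}|W_{tk}-\mu_k|>r\Big)\le Ce^{-cr^2}. \tag{A.1}
$$

In particular, $\hat\tau$ has bounded risk.

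### A.1 The energy criterion

*Proof of Lemma 1.* Suppose $\hat\tau+g$ has risk at most that of $\hat\tau$ everywhere. By Jensen's inequality we may take $g$ nonrandomized. Then $\mathbb E_\mu g^2$ is bounded in $\mu$, and

$$
\mathbb E_\mu g^2\le-2\,\mathbb E_\mu[g(\hat\tau-\tau)]. \tag{A.2}
$$

The likelihood ratio of $\mathbb P_\mu$ to $\mathbb P_0$ is $p_\mu=\exp(\mu'J_TW_T-\mu'J_T\mu/2)$. It satisfies $v'\nabla_\mu p_\mu=(\hat\tau-\tau)p_\mu$. Multiply (A.2) by $f_m^2$, integrate over $\mu$, and integrate by parts with the data held fixed. This gives

$$
\int f_m^2\,\mathbb E_\mu g^2\,d\mu\le4\int f_m\,\mathbb E_\mu[g\,v'\nabla f_m]\,d\mu
\le4\Big(\int f_m^2\,\mathbb E_\mu g^2\,d\mu\Big)^{1/2}\mathcal D(f_m)^{1/2}.
$$

The left side is therefore at most $16\mathcal D(f_m)$, which tends to zero. Hence $\mathbb E_\mu g^2=0$ for some $\mu$. The laws $\mathbb P_\mu$ are mutually absolutely continuous, so $g=0$ almost surely under all of them.

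For the last claim, write $\mu=(x,y)$, where $x\in\mathbb R^2$ holds the two relevant means. Define

$$
\psi_R(r)=\min\{1,(2-\log r/\log R)_+\},
$$

which equals one for $r\le R$ and zero for $r\ge R^2$. Let $\chi$ be Lipschitz, supported in $[-1,1]^{K-2}$, and equal to one near zero. Since $v$ has no $y$ components, $\mathcal D(\psi_R(|x|)\chi(y))\le C/\log R$. ∎

### A.2 The dominating estimator

*Proof of Lemma 2.* Let $Z_k=B_k(\bar J_k)/\bar J_k$, so $Z\sim N(\mu,\bar J^{-1})$. Given the data, $B_k$ is a Brownian bridge between $J_{T-1,k}$ and $J_{Tk}$. On $E$, the conditional law of $Z$ is therefore the one in (1).

The processes $\beta_k(s)=B_k(s)-sZ_k$ on $[0,\bar J_k]$ are independent Brownian bridges. They are independent of $Z$, and their law is free of $\mu$. Run the first $T-1$ batches on the paths $sZ_k+\beta_k(s)$, stopping if one requires data beyond $\bar J$. This determines whether $J_{T-1}\le\bar J$ and, if so, determines $X_{1:T-1}$. Since $J_T$ and $\eta$ depend only on $X_{1:T-1}$, the variables $1_E$, $1_Ev$ and $1_EJ_T$ are functions of $(Z,\beta)$. Hence $a$ is free of $\mu$.

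Let $g=1_Ev'a(Z)^+H(Z)$. Then $\mathbb E[g^2\mid Z]=H'a^+H$ and $\mathbb E[gv\mid Z]=H$. On $E$,

$$
\hat\tau-\tau=v'\bar J(Z-\mu)+\sum_kv_k\big[B_k(J_{Tk})-B_k(\bar J_k)-(J_{Tk}-\bar J_k)\mu_k\big].
$$

The sum has conditional mean zero given $(Z,\beta)$. Thus

$$
\mathbb E_\mu[g(\hat\tau-\tau)]=\mathbb E_\mu[H(Z)'\bar J(Z-\mu)]=-\int H'\nabla\phi_\mu\,dz,
$$

and (2) follows. ∎

*Proof of Theorem 3.* On $\mathcal R$, direct differentiation gives

$$
\partial_x\Phi_1=\frac{\theta-3}{2x}\Phi_1,\qquad
\partial_y\Phi_2=\Big[\frac{3-\theta}{2x}+\frac{\theta-1}2 1\{y<1\}\Big]\Phi_1,\qquad
\partial_w\Phi_3=\frac{1-\theta}2 1\{y<1\}\Phi_1 .
$$

These sum to zero. So $\Psi=(\sqrt x+w)\Phi$ has divergence

$$
G=\frac{\Phi_1}{2\sqrt x}+\Phi_3=\frac{e^{-\theta}}{2x^2}+\frac{\theta e^{-\theta}}{2x}1\{y<1\},
$$

which is positive and bounded. Since $|\Phi_2|\le(2+\theta)\Phi_1$,

$$
|\Psi|^2\le(1+\theta)^2e^{-2\theta}\Big[\frac{1+(2+\theta)^2}{x^2}+\frac{\theta^2}{4x}1\{y<1\}\Big]\le72\,G. \tag{A.3}
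$$

The last step uses $(1+\theta)^2(1+(2+\theta)^2)\le36e^\theta$ and $\theta(1+\theta)^2\le6e^\theta$. Both follow by comparing power series.

Now consider the boundary of $\mathcal R$. We have $\Phi_2=0$ at $y=0$, $\Phi_2=\Phi_1$ at $y=x$, and $\Phi_3=0$ at $w=0$, so no flux crosses these faces. At $x=1$ the field points into $\mathcal R$. Across $y=1$ its normal component is continuous. Holding the $y_j$ fixed, the divergence theorem gives

$$
\int_{\mathcal R}\Psi\cdot\nabla_{(x,y,w)}\phi_\mu\le-\int_{\mathcal R}G\phi_\mu . \tag{A.4}
$$

There is no term at infinity because $\Psi$ is bounded.

If $a\succeq c\sum_ib_ib_i'$ and $h=\sum_ih_ib_i$, then $(\xi'h)^2\le c^{-1}(\sum_ih_i^2)\,\xi'a\xi$ for every $\xi$. So $h$ lies in the range of $a$, and $h'a^+h\le c^{-1}\sum_ih_i^2$. The field (4) vanishes outside the first set in (3), and its $b_3$ component vanishes outside the second. Lemma 2 therefore applies.

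Extend $G$ by zero off the set on which (4) is used. With $\kappa=c/72$, equations (2), (A.3) and (A.4) give

$$
R(\mu,\delta_H)-R(\mu,\hat\tau)\le\Big(\frac{72\kappa^2}c-2\kappa\Big)\mathbb E_\mu G(Z)=-\kappa\,\mathbb E_\mu G(Z)<0 .
$$

In the location-invariant case, $a$ is constant along $1_K$. Take $b_4$ proportional to $1_K$ and drop the restriction $|y_4|\le1$. The argument is unchanged, and $H$ is now constant along $1_K$ as well. By (1), a common shift of the data shifts $Z$ by the same amount, so the correction is location-invariant. ∎

### A.3 Test functions on cones

*Proof of Lemma 3.* Call a function on a closed cone a *gauge* if it is Lipschitz, positively homogeneous of degree one, and positive away from the origin. We use two facts.

First, a gauge extends to a gauge on $\mathbb R^3$. To see this, extend its restriction to the unit sphere as a positive Lipschitz function, and then extend homogeneously.

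Second, gauges on finitely many polyhedral cones that agree on overlaps define a gauge on the union. The Lipschitz property follows from Hoffman's (1952) bound: for polyhedral cones $S,S'$, we have $\operatorname{dist}(x,S\cap S')\le C\operatorname{dist}(x,S')$ for all $x\in S$.

*Step 1: functions constant along the $w_i$.* Let $\Gamma_i$ be the union of the origin and the facets of $C_i$ with $l(w_i)\ne0$. Note that $\Gamma_i\cap\mathbb Rw_i=\{0\}$. We construct a gauge $\gamma$ on $\mathbb R^3$ and homogeneous Lipschitz functions $\rho_i$ such that

$$
\rho_i\text{ is constant along }w_i,\qquad \rho_i(x)\ge c\operatorname{dist}(x,\mathbb Rw_i),\qquad \rho_i=\gamma\text{ on }\Gamma_i. \tag{A.5}
$$

Let $\rho_1(x)=\operatorname{dist}(x,\mathbb Rw_1)$, and let $\gamma_1$ be a gauge on $\mathbb R^3$ extending its restriction to $\Gamma_1$. For $i\ge2$, set

$$
\pi_i(x)=x+w_i\min_{l\in\Lambda_i:\,l(w_i)<0}\frac{l(x)}{|l(w_i)|},\qquad \rho_i=\gamma_{i-1}\circ\pi_i .
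$$

An exit facet exists because the intersection in the hypothesis contains the origin. The map $\pi_i$ is Lipschitz, homogeneous and constant along $w_i$. It fixes the exit facets, and $|\pi_i(x)|\ge\operatorname{dist}(x,\mathbb Rw_i)$. So $\rho_i$ has the first two properties in (A.5) and is a gauge on $\Gamma_i$.

By hypothesis, $\rho_i=\gamma_{i-1}$ on $\Gamma_i\cap\bigcup_{j<i}\Gamma_j$. Hence some gauge $\gamma_i$ on $\mathbb R^3$ equals $\gamma_{i-1}$ on $\bigcup_{j<i}\Gamma_j$ and equals $\rho_i$ on $\Gamma_i$. Taking $\gamma=\gamma_m$ proves (A.5).

*Step 2: facets parallel to $w_i$.* Let $D=(\log R)^{2/3}$. On $C_i$, define

$$
\lambda_i(x)=\min_{l\in\Lambda_i:\,l(w_i)=0}l(x),\qquad
\chi_i=\min\{1,(\lambda_i/D-1)_+\},\qquad
\rho=(1-\chi_i)\gamma+\chi_i\rho_i,
$$

with $\chi_i=1$ if there is no such $l$. Then $\rho=\gamma$ on every $\partial C_i$, so $\rho$ is locally Lipschitz on $\mathbb R^3$. With constants independent of $R$, we have $\rho\le C|x|$ and $|\nabla\rho|\le C(1+|x|)$. The following also hold almost everywhere on $C_i$.

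1. *$|w_i'\nabla\rho|\le C\rho\,|x|^{-1}1\{d\le2D\}$.* Indeed, $w_i'\nabla\rho=(1-\chi_i)w_i'\nabla\gamma$ and $\rho\ge c(1-\chi_i)|x|$, while $\chi_i<1$ implies $d\le\lambda_i<2D$.
2. *On $\{d\le D\}$, $|\rho-\gamma|\le CD$ and $|\nabla\rho|\le C$.* This is immediate where $\chi_i=0$. Elsewhere the nearest boundary point lies in $\Gamma_i$, so $|\rho_i-\gamma|\le CD$, and $|\nabla\chi_i|\le1/D$.
3. *$\rho\ge c\operatorname{dist}(x,\mathbb Rw_i)$.* Both $\gamma$ and $\rho_i$ satisfy this bound.

*Step 3: the energy.* With $\psi_R$ as in Section A.1, let

$$
f_R=\psi_R(\rho)\,\zeta,\qquad \zeta(x)=\min\{1,(2-|x|/R^5)_+\}.
$$

For large $R$, this equals one on the unit ball. The term $\psi_R(\rho)\nabla\zeta$ is supported where $\rho\le R^2$ and $|x|\le2R^5$. By property 3 that set has volume $O(R^9)$. Since $|\nabla\zeta|\le R^{-5}$, this term contributes $O(1/R)$ to (5).

The remaining term is $-\zeta\nabla\rho/(\rho\log R)$ on $\{R\le\rho\le R^2\}$. It is supported where $cR\le|x|\le2R^5$. On $\{d>D\}$, its contribution to the second integral in (5) is at most $e^{-c_0D^2}$ times a power of $R$, which tends to zero. On $\{d\le D\}$, property 2 gives $|\nabla\rho|/\rho\le C/|x|$ for large $R$. Together with property 1, this bounds all other contributions by

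$$
\frac C{(\log R)^2}\int_{\{d\le2D,\ 1\le|x|\le2R^5\}}\frac{dx}{|x|^2}\le\frac{CD}{\log R}\longrightarrow0 .
$$

The inequality holds because $\{d\le2D\}$ lies in finitely many slabs of width $4D$, so each dyadic shell contributes $O(D)$ to the integral. ∎

### A.4 Admissibility in Theorems 1 and 2

Under Example 1, the final precision $J_{Tk}$ is at least

$$
\underline J_k=\sigma_k^{-2}\Big(n_1\Pi_{1k}+\varepsilon\sum_{t\ge2}n_t\Big).
$$

For a fixed target, write $u_k=\eta_k/\underline J_k$. Replacing $\eta$ by $-\eta$ does not affect any of our claims.

*Proof of Theorem 1(a).* By Lemma 1, we may assume that the support of $\eta$ is $\{1,2,3\}$. Choose the sign so that at least two $u_k$ are positive, and regard $u$ and $v$ as vectors in $\mathbb R^3$. Write $\mu=(x,y)$, with $x\in\mathbb R^3$ and $y\in[-1,1]^{K-3}$.

If $K=3$, let $I=\{1,2,3\}$. Otherwise let $I=\{0,1,2,3\}$ and $x_0=u_0=0$, where the index $0$ stands for the remaining arms. For $k\in I$, let

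$$
C_k=\{x:x_k\ge x_j\text{ for all }j\in I\}.
$$

Let $w_0=u$. For $k\ge1$, let $w_k=u-\theta_ku_ke_k$ be the value of $v$ when all arms other than $k$ receive probability $\varepsilon$ after the first batch. Here $\theta_k\in(0,1)$.

We first show that, for $x\in C_k$,

$$
\mathbb E_\mu|v-w_k|^2\le Ce^{-cd(x)^2}. \tag{A.6}
$$

Since $v$ is bounded, assume $d=d(x)\ge8$. We have $x_k-x_j\ge d$ for $j\ne k$. By (A.1), outside an event of probability $Ce^{-cd^2}$, every $W_{tj}$ is within $d/4$ of $\mu_j$. If $k\ge1$, arm $k$ then leads every other arm by at least $d/4$ after each batch. If $k=0$, arm 4 leads arms 1, 2 and 3 by that amount. Each of these trailing arms has $0\le F_j(Q)-\varepsilon\le Q_j\le Ce^{-cd^2}$ in every batch, which gives (A.6).

Now list the cones in decreasing order of $u_k$. If $j$ precedes $k$, then $C_j\cap C_k$ is the facet $x_k=x_j$ of $C_k$. Along $w_k$, the difference $x_k-x_j$ changes at rate $(1-\theta_k)u_k-u_j$, read as $-u_j$ when $k=0$. This rate is negative in each case:

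- If $u_k>0$, then $u_j\ge u_k>(1-\theta_k)u_k$.
- If $k=0$, then $u_j>0$.
- If $u_k<0$, it is the only negative entry, so $u_j\ge0$.

Lemma 3 therefore applies. Take a cutoff $\chi(y)$ as in Section A.1. By (A.6), $\mathcal D(f_R(x)\chi(y))$ is at most a constant times the expression in (5). Lemma 1 completes the proof. ∎

*Proof of Theorem 2 for $K\le3$.* Lemma 1 covers $K=2$. For $K=3$, use the following cones in the order shown:

$$
\{x_3\ge x_1\ge x_2\},\quad\{x_3\ge x_2\ge x_1\},\quad\{x_1\ge\max(x_2,x_3)\},\quad\{x_2\ge\max(x_1,x_3)\}.
$$

Each cone fixes the best arm and the better treatment $k\in\{1,2\}$. The argument for (A.6) gives $\mathbb E_\mu|v+w|^2\le Ce^{-cd^2}$, where $w=-\alpha e_k+\alpha'e_3$ and $\alpha,\alpha'>0$ depend on the cone.

The second cone meets the first in its facet $x_2=x_1$, which is an exit facet. Both facets of each of the last two cones are exit facets. Lemmas 3 and 1 apply. ∎

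### A.5 Inadmissibility in Theorems 1 and 2

The function $Q(\nu,\Omega)$ extends continuously to those $\nu\in[-\infty,\infty)^K$ that have a finite entry, with $Q_k=0$ when $\nu_k=-\infty$. Let $\nu^\circ=(0,0,-\infty,\dots,-\infty)$, for which $Q=(\tfrac12,\tfrac12,0,\dots,0)$.

Assume $\varepsilon>0$. Let $J^\circ_1,\dots,J^\circ_{T-1}$ be the precisions obtained by putting $\nu^\circ$ in place of $W_1,\dots,W_{T-2}$ in the assignment rule. Let $J(\nu)$ be the final precision if $\nu$ is then put in place of $W_{T-1}$. Set

$$
\bar J=J^\circ_{T-1}+\tfrac12n_T\varepsilon\Sigma^{-1},
$$

so that $J^\circ_{T-1}<\bar J<J(\nu)$ for every $\nu$. For a set of arms $A$, let

$$
\mathcal Z_A=\{z:z_k\ge\max_jz_j-2\text{ for all }k\in A\}.
$$

**Lemma A.1.** *Let $A\supseteq\{1,2\}$, let the finite entries of $\nu$ be indexed by a nonempty subset of $A$, and let $\lambda>0$. There is $c>0$ such that, for every $z\in\mathcal Z_A$, the following hold together with conditional probability at least $c$ given $Z=z$:*

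1. *$E$ occurs and $|J_T-J(\nu)|<\lambda$.*
2. *$J_{Tk}=\underline J_k$ for every $k\ge3$ with $\nu_k=-\infty$.*
3. *If $\nu$ has a unique largest entry, then $W_{T-1}$ has its largest entry in the same position.*

*Proof.* By location invariance, assume $\max_jz_j=0$. Put $\nu_t=\nu^\circ$ for $t\le T-2$ and $\nu_{T-1}=\nu$. The numbers $J^\circ_{tk}$ increase strictly in $t$. For each $k$, choose continuous functions $h_{tk}$ with disjoint supports inside $(0,\bar J_k)$ and with $h_{tk}(s)=s$ near $J^\circ_{tk}$. For $L>0$, define

$$
\beta_k^\circ=\sum_{t:\,\nu_{tk}>-\infty}(L+\nu_{tk}-z_k)\,h_{tk}.
$$

Suppose the bridges of Section A.2 satisfy $\|\beta-\beta^\circ\|_\infty\le1/L$. If $J_t$ is close to $J_t^\circ$, then $W_{tk}=z_k+\beta_k(J_{tk})/J_{tk}$ equals $L+\nu_{tk}+O(1/L)$ when $\nu_{tk}$ is finite. Otherwise it is at most $C/L$.

Start from $J_1=J_1^\circ$ and use continuity of $Q$ and $F$. Induction on $t$ shows that, as $L\to\infty$,

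$$
J_t\to J_t^\circ\ \text{ and }\ W_t-L1_K\to\nu_t\quad(t\le T-1),\qquad J_T\to J(\nu),
$$

uniformly over these $z$ and $\beta$. For large $L$, every arm with $\nu_{tk}=-\infty$ has $Q_k<\varepsilon$, and so receives probability exactly $\varepsilon$ in batch $t+1$. All three statements therefore hold for some fixed $L$.

As $z$ varies, $\beta^\circ$ stays in a compact set of continuous paths vanishing at both endpoints. Brownian bridge has full support among such paths. Hence $\mathbb P(\|\beta-\beta^\circ\|_\infty\le1/L)$ is bounded below. ∎

We also use an elementary fact. If $v^1,\dots,v^m$ span a subspace $\mathcal L$, there is $\lambda>0$ such that

$$
\max_j|\xi'\tilde v^j|\ge\lambda|\xi_{\mathcal L}|\quad\text{whenever }\tilde v^j\in\mathcal L\text{ and }|\tilde v^j-v^j|\le\lambda\text{ for all }j. \tag{A.7}
$$

Here $\xi_{\mathcal L}$ is the orthogonal projection of $\xi$ on $\mathcal L$. Suppose that each event $E\cap\{v\in\mathcal L,\ |v-v^j|\le\lambda\}$ has conditional probability at least $c$. Then (A.7) gives $\xi'a(z)\xi\ge c\lambda^2|\xi_{\mathcal L}|^2$.

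*Proof of Theorem 1(b).* Choose the sign and labels so that $u_1,\dots,u_4$ are nonzero and $u_3=\max_ku_k>0$. Let $\mathcal L=\operatorname{span}(e_1,e_2,u)$ and $\mathcal L'=\mathcal L+\mathbb Re_3$.

Consider the three vectors $\nu$ that equal zero on $\{1\}$, $\{2\}$ or $\{1,2\}$, and equal $-\infty$ elsewhere. For some positive constants $\alpha_i,\alpha_i'$, the corresponding values of $J(\nu)^{-1}\eta$ are

$$
\Big(\frac{\eta_1}{\alpha_1+\alpha_1'r},\ \frac{\eta_2}{\alpha_2+\alpha_2'(1-r)},\ u_3,\dots,u_K\Big),\qquad r=1,\ 0,\ \tfrac12 . \tag{A.8}
$$

Their first two coordinates give three distinct points on a nondegenerate hyperbola, so they are not collinear. The three vectors therefore span $\mathcal L$. By statement 2 of Lemma A.1, $v$ lies exactly in $\mathcal L$ on the corresponding events. Hence $\xi'a(z)\xi\ge c|\xi_{\mathcal L}|^2$ on $\mathcal Z_{\{1,2\}}$.

On $\mathcal Z_{\{1,2,3\}}$ we may also use a vector $\nu$ that is finite only at arm 3. Then $J(\nu)^{-1}\eta$ differs from $u$ in coordinate 3 and agrees with $u$ in coordinates $k\ge4$. Since $u_4\ne0$, it lies in $\mathcal L'\setminus\mathcal L$. On the corresponding event, $v\in\mathcal L'$. Hence $\xi'a(z)\xi\ge c|\xi_{\mathcal L'}|^2$ on $\mathcal Z_{\{1,2,3\}}$.

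Let $U$ be the open unit ball, and take

$$
b_1=(u_3,u_3,u_3,u_4,\dots,u_K)',\qquad b_2=e_1+e_2,\qquad b_3=e_1+e_2+e_3 .
$$

These are linearly independent because $u_4\ne0$. We have $b_1,b_2\in\mathcal L$ and $b_3\in\mathcal L'$. Since $u_3$ is the largest entry of $u$, the two sets in (3) lie in $\mathcal Z_{\{1,2\}}$ and $\mathcal Z_{\{1,2,3\}}$ respectively. Theorem 3 applies.

For the last claim, note that $1_K\notin\operatorname{span}(b_1,b_2,b_3)$ unless $u_4=\dots=u_K$. If $\eta$ has a zero entry, these numbers are not all equal. Otherwise $\eta$ is a contrast with $K\ge5$ nonzero entries. We can then choose the sign so that at least two entries are positive, and the labels so that $u_4>0>u_5$. ∎

*Proof of Theorem 2 for $K\ge4$.* Let $\mathcal L=\operatorname{span}(e_1,e_2,e_K)$ and $\mathcal L'=\mathcal L+\mathbb Re_3$. Apply Lemma A.1 with $\nu_k=-\infty$ for $k\ge3$ and

$$
(\nu_1,\nu_2)=(0,-\infty),\quad(r,0),\quad(-\infty,0).
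$$

Here $r>0$ is small enough that $Q_2>\varepsilon$ in the middle case. The first two choices select arm 1 and give it different final precisions. The third selects arm 2. All three give the control precision $\underline J_K$. So the limiting values of $v$ span $\mathcal L$, and $v\in\mathcal L$ on each event by statement 3.

On $\mathcal Z_{\{1,2,3\}}$, a vector $\nu$ that is finite only at arm 3 selects that arm and completes a spanning set for $\mathcal L'$. As before, (3) follows with $U$ the open unit ball, $b_1=-e_K$, $b_2=e_1+e_2$ and $b_3=e_1+e_2+e_3$. ∎

### A.6 Sampling without a floor

Without a floor, trailing arms receive small random allocations, so $v$ does not lie exactly in the subspace that we need. The proof controls the remainder relative to its own size.

*Proof of Proposition 1.* Let $\omega_k=J_{1k}^{-1/2}$ and $Q=Q(X_1,J_1^{-1})$. Then $v_k=u_k/(1+\alpha_kQ_k)$, where $u_k=\eta_k/J_{1k}$ and $\alpha_k=n_2/(\sigma_k^2J_{1k})$.

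After changing sign if necessary, choose distinct arms $p,q$ in the support of $\eta$ with

$$
u_p>0,\qquad u_q\le u_p,\qquad\omega_q\le\omega_p .
$$

For a contrast, take two arms of opposite sign and let $p$ have the larger $\omega$. For equal precisions, let $p$ maximize $|u_k|$. Let $A$ be the rest of the support, so $|A|\ge2$, and let $1_A=\sum_{k\in A}e_k$. Define

$$
b_1=u_p(1_A+e_p)+u_qe_q,\qquad b_2=1_A,\qquad b_3=1_A+e_p .
$$

Let $\mathcal L$ be spanned by $u_pe_p+u_qe_q$ and the $e_k$ with $k\in A$. The $b_i$ are linearly independent, with $b_1,b_2\in\mathcal L$ and $b_3\in\mathcal L+\mathbb Re_q$. We can write $v=\ell+re_q$, where $\ell\in\mathcal L$ is bounded and

$$
r=\frac{u_q(\alpha_pQ_p-\alpha_qQ_q)}{(1+\alpha_pQ_p)(1+\alpha_qQ_q)} .
$$

*Step 1: the region.* For constants $\kappa>0$ and $M>1$ chosen below, put $\bar J_k=(1+\kappa)J_{1k}$ on $A$ and $\bar J_k=J_{1k}$ elsewhere. Then $E=\{\alpha_kQ_k\ge\kappa\text{ for all }k\in A\}$. Given $Z=z$, we have $X_{1k}=z_k$ off $A$. On $A$, the $X_{1k}-z_k$ are independent nondegenerate centered normals.

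Let $U$ be the set where $|z_k|<1$ on $A\cup\{p\}$ and $|z_k+M+2|<1$ elsewhere. For $z\in U+\operatorname{cone}(b_1,b_2,b_3)$, put $m=\max_kz_k$ and $d=m-z_p$. Then $z_k\ge m-2$ on $A$, and $z_k\le z_p-M$ off $A\cup\{p\}$. On $U+\operatorname{cone}(b_1,b_3)$ we also have $d\le2$.

*Step 2: tail bounds.* For independent standard normals $N_k$, let

$$
h(s)=\mathbb P\Big(N_p>0,\ \omega_pN_p-s>\max_{k\in A}\omega_kN_k\Big).
$$

This function is positive and decreases to zero. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $h$ is log-concave. Hence

$$
h(s+s')\le h(s)h(s')/h(0)\qquad(s,s'\ge0). \tag{A.9}
$$

If $m+L_1\le X_{1k}\le m+L_2$ for all $k\in A$, then

$$
2^{-K}h(d+L_2)\le Q_p\le2h(d+L_1),\qquad Q_q\le2h(d+L_1+M). \tag{A.10}
$$

For the lower bound, require in addition that $N_k<0$ off $A\cup\{p\}$. For the upper bounds, use $\omega_jN_j\le\omega_p|N_j|$ for $j=p,q$.

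*Step 3: two kinds of event.* For $\nu\in\mathbb R^A$, extended by $-\infty$ off $A$, let $v(\nu)\in\mathcal L$ be the value of $v$ with $\nu$ in place of $X_1$. The span of these vectors is closed, so it contains their limits as entries of $\nu$ tend to $-\infty$. The argument for (A.8), applied to each pair in $A$, shows that this span is $\mathcal L$. Choose finitely many $\nu^j$, $j\ge1$, whose images span $\mathcal L$, and shift them so that their entries on $A$ are at least 2. For $L\ge1$, define

$$
E_0=\{m\le X_{1k}\le m+1\ \forall k\in A\},\qquad
E_j=\{|X_{1k}-m-L-\nu_k^j|\le1/L\ \ \forall k\in A\}.
$$

On these events, each arm in $A$ is within a fixed distance of the largest entry of $X_1$. So we can choose $\kappa$, independently of $z$, $L$ and $M$, such that all of them imply $E$. Their conditional probabilities are bounded below uniformly in $z$. For $j\ge1$ the bound depends on $L$.

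By (A.9) and (A.10), we can fix $M$ so that $|r|\ge c\,h(d+1)$ on $E_0$. On $E_j$ with $j\ge1$, the same bounds give $|r|\le Ch(L)h(d+1)$. Also $\ell\to v(\nu^j)$ on $E_j$, uniformly as $L\to\infty$.

*Step 4: the lower bound on $a$.* Fix $\xi\in\mathbb R^K$, and write $N=(\xi'a(z)\xi)^{1/2}$ and $S=|\xi_q|h(d+1)$. Here $N$ is the conditional $L^2$ norm of $1_E(\xi'\ell+\xi_qr)$. The event $E_0$ and the triangle inequality give

$$
S\le C(N+|\xi_{\mathcal L}|).
$$

For large $L$, the events $E_j$ and (A.7) give

$$
\lambda|\xi_{\mathcal L}|\le C_LN+Ch(L)S,
$$

where only $C_L$ depends on $L$. Substitute the first inequality into the second, and fix $L$ large enough to absorb the resulting multiple of $|\xi_{\mathcal L}|$. We obtain

$$
|\xi_{\mathcal L}|+|\xi_q|h(d+1)\le CN .
$$

This gives the first line of (3). It gives the second as well, since $h(d+1)\ge h(3)$ on that set. Theorem 3 completes the proof. ∎
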